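\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\mc}{\mathcal}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf A radius--time trade-off for memoryless rules in a network allocation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how fast the network allocation problem of Fagnani and Franci can be solved by units that are always on, keep no memory, never reduce the amount of data they have stored, and act on what they see within distance $r$. For every time-invariant rule of this kind, reversible or not and even with unique labels, we exhibit a network with at most $n$ units, maximum degree three and spare capacity on which one new data atom waits for a time $2^{\Omega(n/r)}$. We then construct a rule that matches this exponent, up to polylogarithmic factors, on all solvable instances with polynomially many atoms. For rules that ignore labels, we also allow any dependence on time and require a fraction $\eps$ of spare capacity for every set of units. If $8/n\le\eps\le 1/(200r)$, the worst-case time is still $(\eps n)^{\Omega(1/(\eps r))}$.
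\end{abstract}

\section{Introduction}

In a peer-to-peer backup system, each participant stores its data on the devices of its neighbors, and each device has a hard capacity. Fagnani and Franci \cite{FF} model this as a potential game and let the units play a version of log-linear learning. They prove two convergence results. Under Hall's condition, all data are eventually allocated, from any initial state. Under the strict Hall condition, the process is ergodic on complete allocations, and its equilibrium concentrates on the optimal ones as the noise vanishes. The algorithm needs no bookkeeping, so the same rule also absorbs data that arrive later.

Neither result comes with a time bound. The simulations in \cite{FF} are fast, and the authors propose tuning the parameters and trying other utility functions as the next steps. We ask how much these steps can achieve in the worst case. A slow example for one utility function would not answer the question. Changing the potential reweights the states, and reweighting is exactly how slow Markov chains on matchings are repaired in \cite{JSV}. What matters is whether a repair can be computed locally.

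We therefore consider all rules in which an activated unit inspects the network and the current allocation within distance $r$, and then changes its own allocation at random. As in \cite{FF}, units have no auxiliary memory and never reduce the amount they have stored. As in the simulations there, they are always on. A rule need not be reversible or come from a game. We obtain three results for networks with at most $n$ units.
\begin{enumerate}
\item[(i)] Every time-invariant rule, even one that uses unique labels, needs time $2^{\Omega(n/r)}$ to place a single new atom in some network of maximum degree three that satisfies the strict Hall condition. The network may be taken to be in equilibrium when the atom arrives. The same time is needed to reach the optimum after one congestion coefficient changes. Polynomial time thus requires $r=\Omega(n/\log n)$, whereas the algorithm of \cite{FF} has $r=2$.
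\item[(ii)] Let $8/n\le\eps\le1/(200r)$. There is an instance, with an initial state, in which every set of units has access to $1+\eps$ times the space it needs, and every rule that ignores labels takes time $(\eps n)^{\Omega(1/(\eps r))}$ to complete the allocation. Here the rule may vary with time, so all prescribed noise schedules are covered.
\item[(iii)] Some time-invariant rule with labels completes the allocation in expected time $\exp\big((1+n/r)(\log n)^{O(1)}\big)$ on every solvable instance with polynomially many atoms. For completion, the exponent in (i) is therefore tight up to polylogarithmic factors.
\end{enumerate}

The lower bounds rest on the hard capacities. We build a network with a single free slot whose transition graph is a tree, so that every time-invariant rule satisfies detailed balance on it. The tree has exponentially many leaves, and the journey of the slot from the root to any leaf looks locally like its own reversal. A rule can exploit labels to create a bias, but reflecting the labels reverses that bias.

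These are worst-case bounds. Our instances consist of pure users and pure resources, and they start from a complete or nearly complete allocation. They do not contradict the simulations of \cite{FF} on complete and random regular graphs.

After a review of the literature, Section \ref{sec:model} defines the model and the class of rules, and Section \ref{sec:necklace} introduces the basic network. Section \ref{sec:lower} proves (i) and (ii), as Theorems \ref{thm:labels} and \ref{thm:slack}. Section \ref{sec:upper} proves (iii), as Theorem \ref{thm:upper}. We end with some open questions.

\subsection{Related Work}

The storage model was introduced in \cite{FFG} and analyzed in \cite{FF}, following the utility design approach of \cite{MW}. Superpolynomial lower bounds are known for several specific dynamics. They include simulated annealing for matchings \cite{SH} and independent sets \cite{CMRW}, random better and best responses in matching markets \cite{AGMRV}, and a random search for augmenting paths \cite{Ban}. In these results the dynamics is given, apart from parameters such as the temperature.

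The closest result we know for a whole class of dynamics is due to Leshno and Pradelski \cite{LP}. They show that memoryless dynamics in assignment markets, where an agent's action depends only on its current payoff, can need exponential time to reach the core. Our units may use labels and the entire state within distance $r$, the task is only to find a feasible allocation, and we determine the dependence on $r$. In contrast, fast stateless algorithms exist for approximate fractional packing and covering \cite{AK}.

Several ingredients are borrowed. Our basic network is a subdivided version of the chain of hexagons used in \cite{JSV} to show that near-perfect matchings can vastly outnumber perfect ones. Comparing identical local views is standard in distributed computing \cite{Lin}. That branching can overcome a random bias is familiar from random walks on trees \cite{LyP}. The upper bound uses ball carving \cite{Awe}, made local by the method of \cite{GKM} and the network decomposition of \cite{RG}.

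\section{The cooperative storage model}\label{sec:model}

An \emph{instance} consists of a directed graph $\mc G=(\mc X,\mc E)$ and nonnegative integers $\alpha_x,\beta_x$. Unit $x$ has $\alpha_x$ atoms to store in its out-neighbors and can host $\beta_x$ atoms. A \emph{partial allocation state} is a nonnegative integer matrix $W$, supported on $\mc E$, with
$$W^x:=\sum_yW_{xy}\le\alpha_x,\qquad W_y:=\sum_xW_{xy}\le\beta_y .$$
It is an \emph{allocation state} if $W^x=\alpha_x$ for all $x$. The two sets of states are denoted by $\mc W_p$ and $\mc W$. The main objective considered in \cite{FF} is
$$\Psi(W)=C^{all}\sum_{x,y}W_{xy}+C^{agg}\sum_{x,y}W_{xy}^2-\sum_yC^{con}_y(W_y)^2 .$$
Distances are measured in the underlying undirected graph, and logarithms are in base two.

\subsection{Spare capacity}

Let $N(D)$ be the set of out-neighbors of the units in $D$. The instance has \emph{slack} $\eps\ge0$ if
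\begin{equation}\label{slack}
\sum_{y\in N(D)}\beta_y\ \ge\ (1+\eps)\sum_{x\in D}\alpha_x\qquad\forall D\subseteq\mc X .
\end{equation}
By Hall's theorem, the case $\eps=0$ is equivalent to $\mc W\ne\emptyset$; the instance is then \emph{solvable}. The \emph{strict Hall condition} means that (\ref{slack}) holds for some $\eps>0$. (In \cite{FF}, strict inequality is also asked of sets $D$ that own no data. For nonempty $D$, our examples meet this requirement once a loop is added at each unit with $\alpha_x=0$. The loops affect no argument below.)

\subsection{Memoryless local rules}

Fix integers $n\ge2$ and $r\ge2$. Instances have at most $n$ units, with distinct labels in $\{1,\dots,n\}$. The \emph{view} of $x$ in state $W$ is the labeled subgraph induced by the units within distance $r$ of $x$, with $x$ marked. It includes the numbers $\alpha_y,\beta_y,C^{con}_y$ of these units and the entries of $W$ on its links. Since $r\geq 2$, it determines the loads of the neighbors of $x$.

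Units activate according to independent Poisson clocks of rate one. Under a \emph{rule of radius $r$}, an activated unit $x$ draws a new row $(W_{x\cdot})$ from a distribution assigned to its view. The new state must lie in $\mc W_p$, and $W^x$ must not decrease. The unit may keep its row. We consider two classes.
\begin{itemize}
\item In a \emph{stationary} rule, the distribution is an arbitrary function of the view.
\item In an \emph{anonymous} rule, it is a measurable function of the view and the current time, and it commutes with relabeling the units.
\end{itemize}
In both cases the rule may be designed with knowledge of $n$ and $r$. The \emph{completion time} is $\tau=\inf\{t: W(t)\in\mc W\}$.

\begin{example}
Take the algorithm of \cite{FF} for $\Psi$, with all units on and any of the three families of moves listed there. The choice made by $x$ depends only on its own row and on the columns and parameters of its neighbors. So this is a rule of radius $2$. It is stationary for a fixed noise parameter $\gamma$, and anonymous for any schedule $\gamma(t)$. For fixed $\gamma$, replacing the utility of $x$ by any function of its view gives a stationary rule of radius $r$. The same holds for Metropolis or best response updates. Activation rates below one that depend on the view are obtained by idling.
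\end{example}

\section{The necklace network}\label{sec:necklace}

In this section and the next, graphs are undirected and bipartite. Each unit is either a \emph{user}, with $(\alpha_x,\beta_x)=(1,0)$, or a \emph{resource}, with $(\alpha_x,\beta_x)=(0,1)$. Unless stated otherwise, $C^{con}_y=1$. An empty resource is a \emph{hole}. A user that has stored its atom can only move it to an adjacent hole.

Put $\ell=2r+3$ and let $k\ge1$. The \emph{necklace} $\mc N_k$ has the shape
$$\text{head}\longrightarrow v_1\rightrightarrows u_1\longrightarrow v_2\rightrightarrows u_2\longrightarrow\cdots\longrightarrow v_k\rightrightarrows\text{two feet}.$$
For $j<k$, two paths of length $\ell$ join $v_j$ to $u_j$, and one path of length $\ell$ joins $u_j$ to $v_{j+1}$. Paths of length $\ell-1$ join the head to $v_1$, and $v_k$ to each of two distinct feet. All these paths are internally disjoint, and users and resources alternate along them. The head, the feet and the $v_j$ are resources, and the $u_j$ are users. The number of units is
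\begin{equation}\label{size}
|\mc N_k|=k(3\ell-1)-1\le10kr-1 .
\end{equation}

We call the direction of the arrows \emph{downward}; it is not part of the view. Every user has exactly one lower neighbor, and every resource except the head has exactly one upper neighbor. In particular, there is one more resource than there are users.

Let $P$ be a downward path from the head to a resource $y$. In the state $W^P$, each user on $P$ stores in its predecessor on $P$, and every other user stores in its lower neighbor. The only hole is $y$.

\begin{lemma}\label{lem:tree}
The necklace has the following properties.
\begin{enumerate}
\item[(a)] Its allocation states are exactly the states $W^P$. A move either extends $P$ by a user and a resource or deletes its last two vertices. Hence the graph of possible moves is a tree.
\item[(b)] Every nonempty set $D$ of users satisfies $|N(D)|\ge|D|+1$.
\end{enumerate}
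\end{lemma}
\begin{proof}
(a) In $W^P$, only neighbors of the hole can move. A move of its upper neighbor shortens $P$, and a move of a lower neighbor extends $P$.

Now take any allocation state. It has exactly one hole $y$. If $y$ is the head, induction on the distance from the head shows that every user stores in its lower neighbor. Otherwise the upper neighbor of $y$ stores above itself, and moving its atom to $y$ raises the hole. By induction on the depth of the hole, the resulting state has the form $W^P$. So does the original state, which is one move away.

(b) The lower neighbors of the users in $D$ are distinct. An upper neighbor of a highest user in $D$ is not among them.
\end{proof}

\section{Analysis of local rules}\label{sec:lower}

We first treat stationary rules, by averaging over labelings. We then treat anonymous rules on a network with many holes, where detailed balance is no longer available.

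\subsection{Stationary rules}

Fix a stationary rule of radius $r$. A \emph{route} is a downward path
$$P=(y_0,x_1,y_1,\dots,x_m,y_m),\qquad m=k\ell-1,$$
from the head to a foot. There are $2^k$ routes. Given a route, let $W^{(i)}$ be the state defined by its initial part ending at $y_i$, and put
$$Z=\{W^{(0)},\dots,W^{(r)}\},\qquad Z_P=\{W^{(m-r)},\dots,W^{(m)}\}.$$
Since $y_{r+1}=v_1$, the set $Z$ does not depend on the route. Since $y_{m-r-1}=v_k$, the sets $Z_P$ are pairwise disjoint. For a labeling $\sigma$, let $p_i(\sigma)$ be the rate of the transition $W^{(i-1)}\to W^{(i)}$, and let $q_i(\sigma)$ be the rate of its reverse. Both moves are made by $x_i$.

\begin{lemma}\label{lem:reflect}
For every route $P$ there is an involution $\theta$ of the set of units such that, for all $\sigma$ and $1\le i\le m$,
$$p_i(\sigma\circ\theta)=q_{m+1-i}(\sigma),\qquad q_i(\sigma\circ\theta)=p_{m+1-i}(\sigma).$$
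\end{lemma}
\begin{proof}
Let $V_P$ be the set of units within distance $r$ of $P$. The unused path from $v_j$ to $u_j$ has $2r+2$ interior vertices. Hence $V_P$ induces a tree, consisting of $P$ and a pendant path of length $r$ at each $v_j$ and each $u_j$. These attachment points are $\ell$ apart, and the first and last are at distance $\ell-1$ from the ends of $P$. So the reversal
$$y_i\mapsto y_{m-i},\qquad x_i\mapsto x_{m+1-i}$$
extends to an involutive automorphism $\theta$ of this tree that maps users to users. Let $\theta$ fix all other units.

In every state $W^{(i)}$, the entries along each pendant path read $0,1,0,1,\dots$, starting from $P$. On $P$, the user $x_j$ stores in $y_{j-1}$ if $j\le i$, and in $y_j$ otherwise. Thus $\theta$ carries $W^{(i)}$ to $W^{(m-i)}$ on $V_P$. The view of $x_i$ in $W^{(i-1)}$ under $\sigma\circ\theta$ is therefore the view of $x_{m+1-i}$ in $W^{(m+1-i)}$ under $\sigma$. This gives the first identity. The second follows because $\theta$ is an involution.
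\end{proof}

\begin{proposition}\label{prop:mass}
Fix any set of $|\mc N_k|$ labels. For at least one third of the labelings of $\mc N_k$ by this set, the process has an invariant distribution $\pi$ on $\mc W$ with $\pi(Z)\le2^{2-k}$.
\end{proposition}
\begin{proof}
Given a route and a labeling, consider the equations
\begin{equation}\label{balance}
w_{i-1}\,p_i(\sigma)=w_i\,q_i(\sigma),\qquad 1\le i\le m .
\end{equation}
Call the route \emph{adverse} for $\sigma$ if at least one of the following holds:
\begin{enumerate}
\item[(A)] $q_i(\sigma)=0$ for some $i>r$;
\item[(B)] every nonnegative solution of (\ref{balance}) satisfies $\sum_{i\le r}w_i\le\sum_{i\ge m-r}w_i$.
\end{enumerate}

We claim that each route is adverse for $\sigma$ or for $\sigma\circ\theta$. Suppose that (A) fails for both. By Lemma \ref{lem:reflect}, both labelings then have $q_i>0$ for $i>r$ and $p_i>0$ for $i\le m-r$, in particular for $i\le r$. For each labeling, a solution of (\ref{balance}) is thus determined by $w_r$, and the nonnegative solutions form a single ray. By Lemma \ref{lem:reflect} again, the map $(w_i)\mapsto(w_{m-i})$ exchanges the two rays. It also exchanges the two sums in (B). So (B) holds for one of the labelings, as claimed.

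Choose $\sigma$ uniformly, and let $F$ be the fraction of routes that are adverse for it. The claim gives $\E F\ge1/2$. Since $F\le1$, it follows that $\P(F\ge1/4)\ge1/3$.

Fix $\sigma$ with $F\ge1/4$. If some route satisfies (A), the subtree of states rooted at $W^{(i)}$ is closed and disjoint from $Z$. It supports an invariant distribution with $\pi(Z)=0$. Otherwise at least $2^{k-2}$ routes satisfy (B). Let $\pi$ be any invariant distribution. Each edge of the transition tree is a cut, so the stationary flows in its two directions are equal. Thus $w_i=\pi(W^{(i)})$ solves (\ref{balance}), and $\pi(Z)\le\pi(Z_P)$ for each of these routes. The sets $Z_P$ are disjoint, so $2^{k-2}\pi(Z)\le1$.
\end{proof}

This leads to our main lower bound, which applies to both convergence results of \cite{FF}.

\begin{theorem}\label{thm:labels}
Let $r\ge2$, $n\ge20r$ and $k=\lfloor n/(20r)\rfloor$. Consider two disjoint copies of $\mc N_k$, and make one of the following changes at time $0$.
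\begin{enumerate}
\item[(a)] A new user, with any unused label, is linked to the two heads. Let $\tau^*$ be the completion time.
\item[(b)] The coefficient $C^{con}_y$ of one head is increased. Let $\tau^*$ be the first time at which $W(t)$ maximizes $\Psi$ over $\mc W$.
\end{enumerate}
The resulting instance has at most $n$ units, has maximum degree three, and satisfies the strict Hall condition. For every stationary rule of radius $r$, at least one ninth of the labelings have the following property. The unchanged network has an invariant distribution $\pi$ on its allocation states such that, if $W(0)\sim\pi$,
$$\P(\tau^*\le T)\ \le\ 8(1+T)\,2^{-k}\qquad\forall\,T\ge0 .$$
\end{theorem}
\begin{proof}
The size bound follows from (\ref{size}). The strict Hall condition follows from Lemma \ref{lem:tree}(b): if $D$ contains the new user, each necklace contributes one more resource to $N(D)$ than it contributes users to $D$, or more.

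Given the label sets of the two copies, their labelings are independent and uniform. So Proposition \ref{prop:mass} applies to both with probability at least $1/9$. The copies evolve independently, and we take the product of the two invariant distributions.

In an unchanged copy with invariant distribution $\pi_1$, the set $Z$ can be entered only from $W^{(r+1)}$. The expected number of entries by time $T$ is
$$T\pi_1(W^{(r+1)})\,q_{r+1}=T\pi_1(W^{(r)})\,p_{r+1}\le T\pi_1(Z).$$
Hence some copy visits $Z$ by time $T$ with probability at most $2(1+T)2^{2-k}$.

While both copies are outside $Z$, every user that can move is at distance at least $2r+1$ from the heads, and does not see the change. So the same bound holds for the changed network. In (a), completion requires a hole at a head. In (b), $\Psi$ equals a constant plus the sum of $C^{con}_y$ over the two holes, so every maximizer has a hole at the modified head. In both cases some copy visits $Z$ by time $\tau^*$.
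\end{proof}

\medskip
{\bf Remark:} Suppose that the rule completes almost surely from every state of every solvable instance, as the algorithm of \cite{FF} does. Then (A) never occurs. Indeed, a new user linked to the head is invisible to $x_i$ for $i>r$, and under (A) it would wait forever from $W^{(i)}$. For such rules the bound holds for \emph{every} invariant distribution, since the proof uses only the two marginals.

\subsection{Anonymous rules and spare capacity}

The network of Theorem \ref{thm:labels} has slack only of order $1/n$. To obtain more, we arrange shorter necklaces in a binary tree.

Fix $k\ge5$ and $h\ge1$. For $1\le j\le h$, take $2^{h+1-j}$ copies of $\mc N_k$ at \emph{level} $j$, grouped in pairs. The two heads of each pair are linked to an additional user, their \emph{connector}. For $j<h$, each pair at level $j$ has its own \emph{parent} necklace at level $j+1$, and the connector is also linked to one foot of the parent. The connector of the top pair is the \emph{newcomer}. Call this instance $\mc T_{k,h}$. It has maximum degree three and at most $2^{h+1}\cdot10kr$ units.

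Initially, each necklace is in a state $W^P$ with $P$ a route. Above level $1$, the route ends at the foot linked to a connector, and that connector stores there. Only the newcomer is unallocated.

\begin{lemma}\label{lem:slack}
The instance $\mc T_{k,h}$ has slack $1/(10kr)$.
\end{lemma}
\begin{proof}
It suffices to consider a set $D$ of users. Suppose that $N(D)$ meets $s$ necklaces. Different connectors are linked to disjoint pairs of heads, so $D$ contains at most $s/2$ connectors. By Lemma \ref{lem:tree}(b), each of the $s$ necklaces has more resources in $N(D)$ than users in $D$. Hence $|N(D)|-|D|\ge s/2$. On the other hand, $|D|\le s(|\mc N_k|-1)/2+s/2\le5krs$.
\end{proof}

Fix an anonymous rule and a horizon $T$. We may assume that all units idle after time $T$.

At all times, the users of a necklace $S$ are in some state $W^P$. We call the endpoint of $P$ the \emph{gap} of $S$. The gap is a hole unless a connector occupies it. We call the vertices $v_j$ \emph{stations}. A gap or a hole completes a \emph{stride} when it reaches a station different from the last one it visited.

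Let $U_j(S)$ be the number of strides of the gap of $S$ from $v_{j+1}$ up to $v_j$, and let $D_j(S)$ be the number from $v_j$ down to $v_{j+1}$. These counts have finite means. The gap starts at a foot, so
\begin{equation}\label{DU}
D_j(S)\le U_j(S).
\end{equation}

We next describe the motion of an undisturbed hole. A \emph{segment} is a path of length $2\ell$ between two stations that avoids the newcomer. Five paths branch off it: two at each end and one at its midpoint. The segment is \emph{clear} if
\begin{itemize}
\item it contains a hole, and its users occupy all its other resources;
\item the first $r$ entries of $W$ along each branch read $0,1,0,1,\dots$.
\end{itemize}
Moving the hole along a clear segment keeps it clear. As in Lemma \ref{lem:reflect}, all clear segments look alike within distance $r$, from either end. By anonymity, there are functions $\lambda_0(t),\dots,\lambda_{\ell-1}(t)$ such that a hole that is $i$ moves from an end of a clear segment steps away from that end at rate $\lambda_i(t)$.

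Suppose that three clear segments are available at each station the hole visits. Define its \emph{progress} $L(t)$ as $\ell$ times the number of completed strides, plus the number of moves separating it from its last station. Then $L$ is a birth and death chain:
\begin{itemize}
\item at a multiple of $\ell$, it increases at rate $3\lambda_0(t)$ and cannot decrease;
\item at $L\equiv i\pmod\ell$ with $0<i<\ell$, it increases at rate $\lambda_i(t)$ and decreases at rate $\lambda_{\ell-i}(t)$.
\end{itemize}
At each departure from a station, the segment is chosen uniformly among the three, independently of $L$ and of the other choices. We call this motion a \emph{free walk}. By Lemma \ref{lem:tree}, a gap at $v_j$ with $2\le j\le k-1$ has two clear segments leading down and one leading up. So it performs a free walk until its next stride is completed.

\begin{lemma}\label{lem:inside}
For every necklace $S$, we have $\E U_1(S)\le2^{4-k}\,\E D_{k-3}(S)$.
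\end{lemma}
\begin{proof}
Let $2\le j\le k-1$. A departure from $v_j$ is twice as likely to be downward as upward. Whether it results in a stride is independent of its direction. Hence $\E U_{j-1}(S)=\frac12\E D_j(S)$. Apply this for $j=2,\dots,k-3$, alternating with (\ref{DU}).
\end{proof}

Two holes can see each other near a connector, and a rule could use one to stop the other from going back down. The next lemma shows that this gains at most a constant factor, whatever the rule does when holes meet.

\begin{lemma}\label{lem:connector}
If $S$ is the parent of $S'$ and $S''$, then
$$\E D_{k-3}(S)\le\tfrac{27}{2}\,\E\,[\,U_1(S')+U_1(S'')\,].$$
\end{lemma}
\begin{proof}
A \emph{trial} is the completion of a stride from $v_{k-3}$ to $v_{k-2}$ in $S$. A \emph{signal} is the completion of a stride between $v_1$ and $v_2$, in either direction, in $S'$ or $S''$. A trial is \emph{successful} if there is no next trial, or if a signal occurs before the next trial. We claim that each trial is successful with conditional probability at least $4/27$, given the past.

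At a trial, the gap of $S$ is a hole at $v_{k-2}$. The connector $z$ of $S'$ and $S''$ must therefore store in one of their heads, say that of $S'$. There are two cases.

\emph{Case 1: the last station visited by the gap of $S''$ is its $v_1$.} This gap is a second hole. It lies on a clear segment from $v_1(S'')$, leading either down to $v_2(S'')$ or through $z$ to $v_1(S')$. The branch of the latter segment at $z$ runs into a foot of $S$, and it reads $0,1,0,1,\dots$ as long as the gap of $S$ has not gone below $v_k$. Thus, until a signal occurs or the first hole completes two strides, the two holes perform independent free walks.

Extend both free walks independently beyond that time. Let $\zeta_1,\zeta_2\le\infty$ be the times at which their progress reaches $2\ell$. The first progress chain starts at $0$, and the second starts in $\{0,\dots,\ell-1\}$. By coalescing two copies of the chain when they meet, we see that $\zeta_2$ is stochastically at most $\zeta_1$. Independence then gives $\P(\zeta_2\le\zeta_1)\ge1/2$, and a finite tie has probability zero.

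Given the progress chains, the second stride of the second hole is downward, or is never completed, with probability at least $2/3$. When it is downward, a signal occurs by time $\zeta_2$: either the first stride ends at $v_2(S'')$, or it ends at $v_1(S')$ and the second ends at $v_2(S')$. A further trial needs two strides of the first hole, so it cannot occur before $\zeta_1$. The trial is therefore successful with probability at least $1/3$.

\emph{Case 2: otherwise.} Until a signal occurs, the gap of $S''$ stays below $v_1(S'')$. So the branch from $z$ into $S''$ reads $0,1,0,1,\dots$, and until that time the hole in $S$ moves as if $S''$ were frozen. Consider the four successive strides
$$v_{k-2}(S)\to v_{k-1}(S)\to v_k(S)\to v_1(S')\to v_2(S').$$
At the first, second and fourth stage the hole performs a free walk, so it completes an upward stride instead with conditional probability at most $1/3$. At $v_k(S)$ there are two clear segments and a dead end, so by symmetry this probability is at most $1/2$. With probability at least $(2/3)^3/2=4/27$, no upward stride is completed at any stage. In that event, either some stage never ends or the fourth stride gives a signal. In both situations the trial is successful. This proves the claim.

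Summing over trials, the expected number of successful ones is at least $\frac4{27}\E D_{k-3}(S)$. Charge each successful trial that has a successor to a signal between the two. Charge the last trial to a signal before the first trial. Such a signal exists, because by then the gap of a child has traveled from a foot to its head. No signal is charged twice, and by (\ref{DU}) there are at most $2U_1(S')+2U_1(S'')$ signals. The lemma follows.
\end{proof}

\begin{theorem}\label{thm:slack}
Let $r\ge2$ and $4/n\le\eps\le1/(100r)$. There is an instance with at most $n$ units, maximum degree three and slack $\eps$, and an initial state with one unallocated atom, such that every anonymous rule of radius $r$ satisfies
$$\P(\tau\le T)\ \le\ T\left(\frac{\eps n}{4}\right)^{10-\frac1{10\eps r}}\qquad\forall\,T\ge0 .$$
\end{theorem}
\begin{proof}
Take $\mc T_{k,h}$ with $k=\lfloor1/(10\eps r)\rfloor\ge10$ and $h=\lfloor\log(\eps n)\rfloor-1\ge1$. It has at most $2^{h+1}/\eps\le n$ units, and it has slack $\eps$ by Lemma \ref{lem:slack}.

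Let $a_j$ be the largest value of $\E U_1(S)$ at level $j$. Each stride counted by $D_{k-3}(S)$ ends with an activation of the upper neighbor of $v_{k-2}$, so $\E D_{k-3}(S)\le T$. Lemmas \ref{lem:inside} and \ref{lem:connector} now give
$$a_1\le2^{4-k}T,\qquad a_{j+1}\le27\cdot2^{4-k}a_j\le2^{9-k}a_j .$$
The newcomer can allocate only after a gap at level $h$ has reached its head. Hence $\P(\tau\le T)\le2a_h\le T\,2^{(9-k)h}$. Finally, $2^h\ge\eps n/4\ge1$ and $k-9\ge1/(10\eps r)-10\ge0$.
\end{proof}

\medskip
{\bf Remark:} For $n\ge800r$, the choice $\eps=8/n$ gives $\P(\tau\le T)\le T\,2^{10-n/(80r)}$. So the lower bound $2^{\Omega(n/r)}$ also holds for anonymous rules under every schedule.

\section{A nearly optimal rule}\label{sec:upper}

We return to arbitrary instances, with at most $A\ge1$ atoms in total. The plan is to cut the network into clusters that their members can see entirely. Inside each cluster we confine the dynamics to polynomially many states. Only moves involving the boundary then contribute to the exponent.

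In this section every move concerns one atom. An \emph{allocation move} stores a new atom, and a \emph{distribution move} relocates one. The \emph{residual graph} $\mc R_W$ has a user copy and a resource copy of each unit. It has an arc from user $x$ to resource $y$ if $(x,y)\in\mc E$, and an arc from resource $y$ to user $x$ if $W_{xy}>0$. A resource $y$ is \emph{full} if $W_y=\beta_y$.

\subsection{Two preliminary results}

We use the following theorem of Rozho\v n and Ghaffari \cite{RG}. The nodes of any graph with distinct labels in $\{1,\dots,n\}$ can be colored with $O(\log n)$ colors so that each connected component of each color class has diameter $O(\log n)$. Moreover, this is done by a deterministic algorithm in which the color of a node depends only on its labeled ball of radius $(\log n)^{O(1)}$.

\begin{lemma}\label{lem:boundary}
There is an absolute constant $c_0$ with the following property. For all $n,r\ge2$, one can assign to each labeled graph with at most $n$ units a set $B$ of at most $c_0n(\log n)^{c_0}/r$ units, so that every unit can tell from its view whether it is in $B$. Every unit outside $B$ can also determine its connected component in $\mc G-B$, and its view contains that component and all adjacent units.
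\end{lemma}
\begin{proof}
Let $b\ge1$ be an integer, and process the units in some order. If the current unit has not been deleted, let $S_j$ be the ball of radius $j$ around it in the remaining graph. Take the least $j$ with $|S_{j+1}|\le(1+1/b)|S_j|$; then $j\le b\log n$. Add $S_{j+1}\setminus S_j$ to $B$ and delete $S_{j+1}$. At the end $|B|\le n/b$, and the chosen balls $S_j$ are the components of $\mc G-B$. Each step reads and changes only units within distance $R=\lceil b\log n\rceil+1$.

Apply the quoted theorem to the graph joining units at distance at most $2R$. Order the units by color, and then by label. Steps in different components of one color class involve disjoint sets of units. So the outcome of one color at a given unit is determined by the colors and the previous outcomes within distance $O(R\log n)$. All the required information is therefore determined within distance $c_1b(\log n)^{c_1}$, for an absolute constant $c_1$. Choose the largest $b$ for which this is at most $r$. If there is none, take $B=\mc X$.
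\end{proof}

\begin{lemma}\label{lem:diameter}
If $W,W'\in\mc W_p$ are connected by distribution moves, they are connected by at most $3nA$ such moves.
\end{lemma}
\begin{proof}
Let $F$ be the set of resources from which $\mc R_W$ has no path, even of length zero, to a non-full resource. The resources in $F$ are full, and a user with an atom in $F$ has all its out-neighbors in $F$. So no sequence of moves changes the columns in $F$, and $W'$ agrees with $W$ on them.

Suppose that $W\ne W'$. Follow alternately arcs $y\to x$ with $W_{xy}>W'_{xy}$ and arcs $x\to y$ with $W_{xy}<W'_{xy}$, beginning with one of the first kind. We can continue from every user, since the row sums agree. We can also continue from every full resource, since $W_y\ge W'_y$ there. We thus find either a simple path ending at a non-full resource or a simple cycle $\Gamma$.

For a path, perform the moves $y\to x\to y'$ along it, from last to first. Each one makes room for the next.

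For a cycle, its resources are outside $F$. Take a shortest path $Q$ in $\mc R_W$ from the vertex set of $\Gamma$ to a non-full resource. It meets $\Gamma$ only at its first vertex. Form the closed walk that runs along $Q$ backward, around $\Gamma$, and along $Q$ forward, and perform its moves from last to first. Again each destination has room. Each required atom is present. For arcs of $Q$ and $\Gamma$, this is because they are distinct arcs of $\mc R_W$. For reversed arcs of $Q$, an earlier move has placed the atom. The changes along $Q$ cancel, and the net effect is a shift around $\Gamma$.

In either case, at most $3n$ moves reduce $\sum_{x,y}|W_{xy}-W'_{xy}|$ by at least two. This sum is initially at most $2A$, and the argument can be repeated from the new state.
\end{proof}

\subsection{The algorithm}

Take $B$ from Lemma \ref{lem:boundary}, and call the components of $\mc G-B$ \emph{clusters}. A distribution move by $x$ from $y$ to $y'$ is \emph{internal} if $x,y,y'\notin B$; the three units then lie in one cluster. All other moves, including all allocation moves, are \emph{external}.

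For a cluster $C$, let $K$ be the set of submatrices on $C\times C$ that can be reached from the current one by internal moves. Internal moves do not change $K$ or the residual capacities $\beta_y-\sum_{x\notin C}W_{xy}$ for $y\in C$. From these data, breaking ties by labels, choose:
\begin{itemize}
\item a root in $K$, and a breadth-first spanning tree of the graph of internal moves on $K$;
\item for each condition of the form ``$y$ is not full'' or ``$W_{xy}>0$'', with $x,y\in C$, that holds somewhere in $K$, one \emph{witness} in $K$ at which it holds.
\end{itemize}
The \emph{core} consists of the root and the tree paths from it to the witnesses. Apply Lemma \ref{lem:diameter} to $C$ with the residual capacities. The tree has depth at most $3nA$, so the core has at most $1+3nA(n^2+n)\le7n^3A$ states. An internal move is \emph{permitted} if it leads to the parent of the current state, or to a child that lies in the core. All units of $C$ compute the same objects from their views, so nothing has to be remembered.

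Put $H=52n^8A^2$ and $\eta=1/(2nH)$. An activated unit draws a pair of labels $(y,y')$ uniformly from $\{1,\dots,n\}^2$. If $y\ne y'$, it proposes to move an atom from $y$ to $y'$. If $y=y'$, it proposes to allocate a new atom in $y$. Infeasible proposals are discarded. An internal move is made if it is permitted, and an external move is made with probability $\eta$. This is a stationary rule of radius $r$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ such that, for all $n,r\ge2$ and $A\ge1$, the rule above satisfies
$$\E\tau\le(2nA)^{\,c\,\left(1+n(\log n)^c/r\right)}$$
on every solvable instance with at most $n$ units and $A$ atoms, for every labeling and every initial state.
\end{theorem}
\begin{proof}
\emph{Witnesses are reached quickly.} Suppress the external moves. Each permitted transition has rate $n^{-2}$, so a cluster reaches its core in expected time at most $3n^3A$. It then performs a random walk on a tree with $s\le7n^3A$ vertices and equal edge rates. The expected time to reach an adjacent vertex is $n^2$ times the number of vertices on the starting side of that edge. So any given witness is reached in expected time at most $3n^3A+n^2s^2\le H$.

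\emph{A measure of progress.} Let $W\notin\mc W$. Call a link, or the corresponding entry or arc, \emph{boundary} if it has an endpoint in $B$. Define
$$d(W)=\min_{W^*}\sum_{(x,y)\ \mathrm{boundary}}|W^*_{xy}-W_{xy}|,$$
where $W^*\in\mc W_p$ has the same row sums as $W$, except for one that is larger by one. Thus $d(W)$ depends only on the row sums and the boundary entries of $W$.

An \emph{augmenting path} is a simple path in $\mc R_W$ from a user with $W^x<\alpha_x$ to a non-full resource. One exists, by flow decomposition of the difference between an allocation state and $W$. Performing its moves gives a matrix $W^*$ as above. Conversely, for any such $W^*$, flow decomposition of $W^*-W$ gives an augmenting path that uses only entries where $W^*$ and $W$ differ. Hence $d(W)$ is the least number of boundary arcs on an augmenting path. Each unit has two copies in $\mc R_W$, so $d(W)\le4|B|$.

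Take an augmenting path attaining $d(W)$. Perform its moves from the non-full end, finishing with the allocation move, and let $\mu$ be the first external move in this sequence. If $\mu$ is a distribution move, it uses a boundary arc. The rest of the path is still augmenting afterwards, so $d$ has decreased. Internal moves change neither row sums nor boundary entries. Consequently, performing $\mu$ after \emph{any} sequence of internal moves from $W$ either allocates an atom or lowers $d$.

\emph{The move $\mu$ is likely enough.} A move by $x$ from $y$ to $y'$ requires that $W_{xy}>0$ and that $y'$ is not full. Internal moves affect the first condition only if $x,y\notin B$, and the second only if $y'\notin B$. Since $\mu$ is external, they affect at most one of its conditions. The same is true if $\mu$ is an allocation move. The augmenting path shows that internal moves can make $\mu$ feasible. So either $\mu$ stays feasible until the next external move, or it is feasible whenever one particular cluster is at one particular witness.

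External moves occur at total rate at most $n\eta$. The probability that one occurs before this witness is reached is at most $n\eta H=1/2$. Once $\mu$ is feasible, the next activation in the network performs it with probability at least $\eta/n^3$. So the next external move is $\mu$ with probability at least $p=\eta/(2n^3)$. By repeating these attempts, we also see that the expected wait for the next external move is at most $(H+1)/p$.

It follows that, from any incomplete state, an allocation move occurs within the next $4|B|+1$ external moves with probability at least $p^{4|B|+1}$. At most $A$ allocation moves are needed, so
$$\E\tau\le A\,(4|B|+1)\,(H+1)\,p^{-(4|B|+2)} .$$
Since $1/p=208n^{12}A^2$, the theorem follows from Lemma \ref{lem:boundary}.
\end{proof}

Let $T(n,r)$ be the infimum, over stationary rules of radius $r$, of the worst expected completion time. The worst case is over solvable instances with at most $n$ units and $n$ atoms, their labelings, and their initial states.

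\begin{corollary}
For $2\le r\le n/200$,
$$\frac{n}{100r}\ \le\ \log T(n,r)\ \le\ \frac nr\,(\log n)^{O(1)} .$$
In particular, if $r=n^{\kappa+o(1)}$ with $0\le\kappa<1$, then $T(n,r)=\exp\big(n^{1-\kappa+o(1)}\big)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. In Theorem \ref{thm:labels}(a) we have $k\ge10$, and the choice $T=2^{k-4}-1$ gives $\P(\tau>T)\ge1/2$. So some initial state has $\E\tau\ge2^{k-6}$. Finally, $k-6\ge n/(20r)-7\ge n/(100r)$.
\end{proof}

\section{Conclusions}

The convergence results of \cite{FF} cannot be given polynomial worst-case time bounds by redesigning local utilities at fixed noise, or by any other stationary rule, unless units see to distance $\Omega(n/\log n)$. For completion, we have determined the best exponent among these rules up to polylogarithmic factors. For anonymous rules, no schedule removes the obstruction, and a small slack $\eps$ still forces a polynomial of degree $\Omega(1/(\eps r))$.

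Our proofs do not cover rules that use both labels and a global clock, or units that switch off. They also give no lower bound from the empty allocation, where a rule could encode information in the choice of atoms that it postpones. It would be interesting to know whether Theorem \ref{thm:slack} extends to stationary rules with labels, and whether the polylogarithmic factors in Theorem \ref{thm:upper} can be reduced.

\end{document}
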